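# Round Spheres Are the Only Obstruction to Extending Nonexpansive Mappings Between Complete CBB(1) and CAT(1) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a complete length space with curvature at least $1$ and diameter at most $\pi$, and let $X$ be a complete CAT(1) space. We determine exactly which nonexpansive mappings from a subset of $L$ into $X$ have a nonexpansive extension to $L$. The customary bound $\pi/2$ on the size of the image is not assumed, and neither is compactness or finite dimension. Extension can fail only for restrictions of isometric embeddings of round Hilbert spheres. In particular, a nonexpansive mapping extends as soon as it strictly shortens one distance. This proves a conjecture of Alexander, Kapovitch and Petrunin. We give applications to Lipschitz mappings into CAT($\kappa$) spaces and to fixed point problems.

**Keywords.** Nonexpansive mapping; Extension problem; CAT(1) space; Kirszbraun's theorem; Fixed point problem

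**MSC.** 47H09; 47H10; 53C23; 54C20

## 1. Introduction

Let $L$ and $X$ be metric spaces and let $Q\subseteq L$. A mapping $T:Q\to X$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in Q$. The extension problem asks for a nonexpansive mapping on $L$ that agrees with $T$ on $Q$. For one additional point $p$, it is the feasibility problem of finding $y\in X$ such that
$$d(y,Tq)\le d(p,q),\qquad \forall\, q\in Q. \tag{1.1}$$

In CAT(1) spaces, nonexpansive mappings have mostly been studied below the scale $\pi/2$. Kirk [8] obtained fixed points when the diameter is less than $\pi/2$. In 2009, Espínola and Fernández-León [5] replaced the diameter by the radius. In 2017, Kimura and Kohsaka [7] analysed the proximal point algorithm in *admissible* spaces, where all distances are less than $\pi/2$. In 2020, Wairojjana and Saipara [15] studied, in the same setting, the scheme
$$\begin{cases} z_n=\operatorname*{argmin}_{y\in X}\big[g(y)+\frac1{\lambda_n}\tan d(y,x_n)\sin d(y,x_n)\big],\\ y_n=(1-\beta_n)x_n\oplus\beta_nT_1z_n,\\ x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nT_2y_n,\end{cases}\tag{1.2}$$
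where $g$ is convex and $T_1,T_2$ are nonexpansive. In [15, Section 4] the two mappings are given on a subset, while the minimization that defines $z_n$ runs over the whole space. This suggests asking when a nonexpansive mapping into a CAT(1) space can be extended, and whether the bound $\pi/2$ is needed for that.

On the other hand, the extension problem has a history of its own. In 1934, Kirszbraun [9] solved it in Euclidean spaces. Valentine [14] treated Hilbert spaces and spheres. For mappings from a subset of a sphere into that sphere, it is known that a nonexpansive mapping whose image lies in no hemisphere extends to an isometry; see Wells and Williams [16, Theorem 13.13].

In 1997, Lang and Schroeder [10] proved an extension theorem for mappings from spaces of curvature at least $\kappa$ into complete CAT($\kappa$) spaces. For $\kappa=1$ they assumed $\operatorname{diam}T(Q)\le\pi/2$. In 2010, Alexander, Kapovitch and Petrunin [1] weakened this assumption to
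$$T(Q)\subseteq \overline B(z,\pi/2)\quad\text{for some } z\in X. \tag{1.3}$$
Some assumption is necessary, because a hemisphere has no nonexpansive retraction onto its equator. They conjectured that this example is the only obstruction.

**Conjecture** ([1, Conjecture 7.3], restated in [2]). *Let $Q$ be a proper subset of a CBB(1) space, let $X$ be a complete CAT(1) space, and let $T:Q\to X$ be a nonexpansive mapping with no nonexpansive extension to a larger set. Then $Q$ is isometric to the unit sphere of a Hilbert space, $T$ preserves distances, and no point of $X$ is at distance $\pi/2$ from all points of $T(Q)$.*

Here a CBB(1) space is a complete length space of curvature at least $1$ and, by the usual convention, of diameter at most $\pi$. The convention excludes only some one-dimensional spaces (see Remark 3.8).

Two difficulties appear when (1.3) is dropped. The balls in (1.1) need not be convex, and the problem cannot be reduced to finite subsets of $Q$ (see Remark 3.7).

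Motivated by these works, we prove the conjecture (Theorem 3.5), which to our knowledge has remained open. It follows from an alternative that applies to every nonexpansive mapping from a subset of a CBB(1) space into a complete CAT(1) space (Theorem 3.4): either (1.3) holds, or the mapping and all its nonexpansive extensions are restrictions of one isometric embedding of a round sphere.

The passage to Euclidean cones and inequality (3.4) below come from the proof of [1, Theorem 5.1]. Cones are also used in [11, Appendix B] and, for fixed point problems, in [6]. The new step is to test the extension between the cones on pairs of polar vectors. When (1.3) fails, this turns the comparison inequalities into equalities.

## 2. Preliminaries

All spaces are nonempty. Put $D_\kappa=\pi/\sqrt\kappa$ for $\kappa>0$ and $D_\kappa=\infty$ otherwise. Let $M^2_\kappa$ be the model plane of curvature $\kappa$. General references are [2, 4].

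**Definition 2.1.** A metric space is a *CAT($\kappa$) space* if points at distance less than $D_\kappa$ are joined by geodesics and no geodesic triangle of perimeter less than $2D_\kappa$ is thicker than its comparison triangle in $M^2_\kappa$.

In such a space, geodesics of length less than $D_\kappa$ are determined by their endpoints.

**Definition 2.2.** A *CBB($\kappa$) space* is a complete length space in which, for every point $p$ and any three other points, the three comparison angles at $p$ in $M^2_\kappa$ have sum at most $2\pi$ whenever they are defined. For $\kappa>0$ we also require the diameter to be at most $D_\kappa$.

**Definition 2.3.** Let $A$ be a subset of a metric space $Y$.

1. A point $z\in Y$ is a *center* of $A$ if $d(z,a)\le\pi/2$ for all $a\in A$. It is a *pole* of $A$ if $d(z,a)=\pi/2$ for all $a\in A$.
2. The set $A$ is a *round sphere* if it is isometric to the unit sphere of a nonzero real Hilbert space with the metric $\arccos\langle\cdot,\cdot\rangle$.

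Two points at distance $\pi$ form a round sphere. Every center of a round sphere is a pole, by the triangle inequality applied to antipodal points.

**Lemma 2.4** ([10], [1, Theorem 5.1]). *Let $\kappa\in\{0,1\}$ and let $T$ be a nonexpansive mapping from a subset of a CBB($\kappa$) space into a complete CAT($\kappa$) space. If $\kappa=1$, assume that the image of $T$ has a center. Then $T$ has a nonexpansive extension to the whole space.*

**Lemma 2.5** (see [1, Section 2]). *If $m$ is the midpoint of a geodesic from $u$ to $v$ in a CAT(0) space, then for every point $x$,*
$$d(m,x)^2\le\tfrac12d(u,x)^2+\tfrac12d(v,x)^2-\tfrac14d(u,v)^2. \tag{2.1}$$
*In a CBB(0) space the reverse inequality holds. Moreover, by a theorem of Plaut, the points joined to a given point of a CBB(0) space by a geodesic form a dense set.*

The *Euclidean cone* $\widehat Y$ over a metric space $Y$ consists of the symbols $ty$ with $t\ge0$ and $y\in Y$, where all symbols $0y$ are identified with one point $0$. We write
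$$|ty|=t,\qquad \langle ty,t'y'\rangle=tt'\cos\min\{d(y,y'),\pi\}.$$
The metric $\rho$ of $\widehat Y$ is given by $\rho(u,v)^2=|u|^2-2\langle u,v\rangle+|v|^2$. Points of $\widehat Y$ can be multiplied by nonnegative numbers, and we identify $Y$ with $\{u:|u|=1\}$. Put
$$\ell_u=\langle u,\cdot\,\rangle,\qquad N(u,v)=|u|^2+2\langle u,v\rangle+|v|^2 .$$
Then
$$|\ell_u(w)-\ell_v(w)|\le\rho(u,v)\,|w|, \tag{2.2}$$
$$\rho(u,v)^2=(\ell_u-\ell_v)(u)-(\ell_u-\ell_v)(v). \tag{2.3}$$
To obtain (2.2), divide the inequality $|\rho(u,tw)^2-\rho(v,tw)^2|\le\rho(u,v)(\rho(u,tw)+\rho(v,tw))$ by $2t$ and let $t\to\infty$. Identity (2.3) is immediate, and it shows that $\ell_u$ determines $u$.

**Lemma 2.6** ([4, I.5.9 and II.3.14], [1, Section 5]). *The cone over a complete CAT(1) space is a complete CAT(0) space. The cone over a CBB(1) space is a CBB(0) space.*

## 3. Main Results

Throughout this section, $L$ is a CBB(1) space and $X$ is a complete CAT(1) space. For $u,v\in\widehat X$ we write $u\boxplus v=2m$, where $m$ is the midpoint of $u$ and $v$.

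The first three lemmas are cone versions of known facts. For Milka's lemma on polar vectors see [2, 13], and for the splitting of a Hilbert factor see [12]. We include proofs because $L$ need not be geodesic or finite dimensional.

**Lemma 3.1.**

1. *For $u,v\in\widehat X$ we have $\ell_{u\boxplus v}\ge\ell_u+\ell_v$ and $|u\boxplus v|^2=N(u,v)$.*
2. *For $u,v\in\widehat L$ and $\varepsilon>0$ there is $s\in\widehat L$ such that*
$$\ell_s\le\ell_u+\ell_v+\varepsilon|\cdot|\quad\text{and}\quad\big||s|^2-N(u,v)\big|\le\varepsilon .$$

We call a point $s$ as in (2) an *$\varepsilon$-sum* of $u$ and $v$.

*Proof.* (1) Put $s=u\boxplus v$. With $x=tw$, inequality (2.1) becomes
$$\tfrac14\big(|s|^2-N(u,v)\big)\le t\,(\ell_s-\ell_u-\ell_v)(w),\qquad t\ge0 .$$
Taking $t=0$ gives $|s|^2\le N(u,v)$. Letting $t\to\infty$ gives $\ell_s\ge\ell_u+\ell_v$. Using the latter twice, we get
$$|s|^2\ge\ell_s(u)+\ell_s(v)\ge N(u,v).$$

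(2) By Lemma 2.5, there are points $v'$ arbitrarily close to $v$ that are joined to $u$ by a geodesic. Let $s$ be twice its midpoint. The argument above, with every inequality reversed, gives $\ell_s\le\ell_u+\ell_{v'}$ and $|s|^2=N(u,v')$. By (2.2), $s$ is an $\varepsilon$-sum when $v'$ is close enough to $v$. □

**Lemma 3.2.** *For every $u\in\widehat L$ there is $u^*\in\widehat L$ such that $|u^*|\le|u|$ and $\ell_u+\ell_{u^*}\ge0$.*

*Proof.* The function $E(x)=\langle u,x\rangle+\frac12|x|^2$ is continuous and bounded below on $\widehat L$. Let $\mu$ be its infimum. Evaluating $E$ at $\varepsilon$-sums of $x$ and $y$ and letting $\varepsilon\to0$, we obtain
$$\mu\le\langle u,x\rangle+\langle u,y\rangle+\tfrac12N(x,y). \tag{3.1}$$
For the pair $\frac12x,\frac12y$ this reads
$$\mu\le\tfrac12E(x)+\tfrac12E(y)-\tfrac18\rho(x,y)^2 .$$
Hence minimizing sequences are Cauchy, and $E$ attains its minimum at a point $u^*$. For the pair $u^*,ty$, inequality (3.1) gives
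$$0\le t\big(\langle u,y\rangle+\langle u^*,y\rangle\big)+\tfrac12t^2|y|^2 .$$
Dividing by $t$ and letting $t\downarrow0$ yields $\ell_u+\ell_{u^*}\ge0$. Finally, $t\mapsto E(tu^*)$ is minimal at $t=1$, so $|u^*|^2=-\langle u,u^*\rangle\le|u||u^*|$. □

**Lemma 3.3.** *Let $H$ be the set of all $a\in\widehat L$ for which there is $a'\in\widehat L$ with $\ell_{a'}=-\ell_a$. Then the following hold.*

1. *If $p,p'\in L$ and $d(p,p')=\pi$, then $p\in H$.*
2. *For $x\in\widehat L$ and $a\in H$ there is a unique point $x+a\in\widehat L$ with $\ell_{x+a}=\ell_x+\ell_a$.*
3. *$H$ is a real Hilbert space with this addition, with inner product $\langle\cdot,\cdot\rangle$ and with distance $\rho$.*
4. *Every round sphere $\Sigma\subsetneq L$ has a pole in $L$.*

*Proof.* (1) We have $N(p,p')=0$, so the $\varepsilon$-sums of $p$ and $p'$ tend to $0$ as $\varepsilon\to0$. Hence $\ell_p+\ell_{p'}\ge0$. The opposite inequality follows from $d(p',x)\ge\pi-d(p,x)$ for $x\in L$.

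(2) Note that $|a'|^2=-\langle a,a'\rangle=|a|^2$. Let $s_n$ be a $\frac1n$-sum of $x$ and $a$, and let $r_n$ be a $\frac1n$-sum of $s_n$ and $a'$. Then
$$\ell_{r_n}-\tfrac1n|\cdot|\ \le\ \ell_{s_n}-\ell_a\ \le\ \ell_x+\tfrac1n|\cdot| . \tag{3.2}$$
Evaluating the second inequality at $a$ and at $a'$ shows that $\langle s_n,a\rangle\to\langle x,a\rangle+|a|^2$. Therefore
$$|r_n|^2\longrightarrow N(x,a)-2\big(\langle x,a\rangle+|a|^2\big)+|a|^2=|x|^2 .$$
Evaluating (3.2) at $r_n$ gives $|r_n|^2\le\langle x,r_n\rangle+\frac2n|r_n|$, and so
$$\rho(r_n,x)^2\le|x|^2-|r_n|^2+\tfrac4n|r_n|\longrightarrow0 .$$
By (2.2) and (3.2), $\ell_{s_n}\to\ell_x+\ell_a$ uniformly on bounded sets. The sequence $\{s_n\}$ is bounded, so it is Cauchy by (2.3). Its limit is the required point, and uniqueness follows from (2.3).

(3) If $a,b\in H$, then $\ell_{a'+b'}=-\ell_{a+b}$, so $a+b\in H$. Thus $\{\ell_a:a\in H\}$ is a vector space of functions, which we identify with $H$. The form $\langle a,b\rangle=\ell_a(b)$ is linear in $a$, symmetric and positive definite, and it induces $\rho$. If $\{a_n\}$ is Cauchy in $H$, then so is $\{a_n'\}$. Their limits $a,b\in\widehat L$ satisfy $\ell_b=-\ell_a$, so $H$ is complete.

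(4) By (1), $\Sigma\subseteq H$. Take an isometry from the unit sphere of a Hilbert space onto $\Sigma$. Its positively homogeneous extension preserves inner products and is therefore linear. Hence $\Sigma$ is the unit sphere of a closed subspace $V$ of $H$.

Choose $x\in L\setminus\Sigma$. The function $v\mapsto\langle x,v\rangle=\ell_v(x)$ is a bounded linear functional on $V$, so it is represented by some $a\in V$. Then $s=x+a'$ satisfies $\langle s,v\rangle=0$ for all $v\in V$. If $s=0$, then $x=a\in\Sigma$, contrary to the choice of $x$. Thus $s/|s|$ is a pole of $\Sigma$. □

We can now prove the main theorem.

**Theorem 3.4.** *Let $L$ be a CBB(1) space, $X$ a complete CAT(1) space, $Q\subseteq L$ nonempty and $T:Q\to X$ nonexpansive. Then exactly one of the following holds.*

(A) *The set $T(Q)$ has a center in $X$.*

(B) *There are a round sphere $\Sigma$ with $Q\subseteq\Sigma\subseteq L$ and an isometric embedding $I:\Sigma\to X$ extending $T$, such that $Q$ lies in no closed hemisphere of $\Sigma$ and $I(\Sigma)$ has no pole in $X$.*

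*In case* (B), *every nonexpansive extension of $T$ to a subset of $L$ is a restriction of $I$. Consequently, $T$ has a nonexpansive extension to $L$ if and only if* (A) *holds or* (B) *holds with $\Sigma=L$.*

*Proof.* In Steps 1–5 we assume that (A) fails. This means that
$$y\in\widehat X\ \text{ and }\ \langle y,Tq\rangle\ge0\ \text{ for all } q\in Q\quad\Longrightarrow\quad y=0. \tag{3.3}$$

**Step 1: extension between the cones.** The mapping $tq\mapsto t\,Tq$ from $\widehat Q\subseteq\widehat L$ into $\widehat X$ is nonexpansive. By Lemma 2.6 and the case $\kappa=0$ of Lemma 2.4, it has a nonexpansive extension $F:\widehat L\to\widehat X$. For $w\in\widehat L$, $q\in Q$ and $t\ge0$, the inequality $\rho(Fw,t\,Tq)\le\rho(w,tq)$ reads
$$|Fw|^2-2t\langle Fw,Tq\rangle\le|w|^2-2t\langle w,q\rangle .$$
Taking $t=0$ and letting $t\to\infty$, we get
$$|Fw|\le|w|,\qquad\langle Fw,Tq\rangle\ge\langle w,q\rangle . \tag{3.4}$$
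Call $u\in\widehat L$ *tight* if $\langle Fu,Fw\rangle\ge\langle u,w\rangle$ for all $w\in\widehat L$. By (3.4), every point of $Q$ is tight.

**Step 2: the inequalities are equalities.** Let $w\in\widehat L$ and take $w^*$ from Lemma 3.2. By Lemma 3.1 and (3.4), for every $q\in Q$,
$$\langle Fw\boxplus Fw^*,Tq\rangle\ge\langle Fw,Tq\rangle+\langle Fw^*,Tq\rangle\ge\langle w,q\rangle+\langle w^*,q\rangle\ge0 .$$
So $Fw\boxplus Fw^*=0$ by (3.3). If $u$ is tight, it follows that
$$0=\langle Fu,Fw\boxplus Fw^*\rangle\ge\langle Fu,Fw\rangle+\langle Fu,Fw^*\rangle\ge\langle u,w\rangle+\langle u,w^*\rangle\ge0 .$$
Equality must hold throughout. Thus, for every tight $u$ and every $w\in\widehat L$,
$$\langle Fu,Fw\rangle=\langle u,w\rangle=-\langle u,w^*\rangle . \tag{3.5}$$
In particular, $|Fu|=|u|$. Taking $u=w=q\in Q$ gives $\langle q,q^*\rangle=-1$. Since $|q^*|\le1$, we conclude that $q^*\in L$ and $d(q,q^*)=\pi$. By Lemma 3.3, $Q\subseteq H$.

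**Step 3: the tight points of $H$ form a closed convex cone.** Let $K$ be the set of tight points of $H$. It is closed because $F$ is continuous.

Suppose that $c\in\widehat L$ and $y\in\widehat X$ satisfy
$$|y|=|c|\quad\text{and}\quad\langle y,Fw\rangle\ge\langle c,w\rangle\ \text{ for all }w\in\widehat L. \tag{3.6}$$
Taking $w=c$ and using (3.4), we find
$$\rho(y,Fc)^2=|y|^2-2\langle y,Fc\rangle+|Fc|^2\le0.$$
Hence $y=Fc$, and $c$ is tight.

Now let $u,v\in K$ and $t\ge0$. By (3.5), Lemma 3.1(1) and Lemma 3.3(2), condition (3.6) holds for $(c,y)=(tu,t\,Fu)$ and for $(c,y)=(u+v,Fu\boxplus Fv)$. For the second pair, note that
$$|Fu\boxplus Fv|^2=N(Fu,Fv)=N(u,v)=|u+v|^2.$$
Therefore $K$ is a convex cone, and
$$F(tu)=t\,Fu,\qquad F(u+v)=Fu\boxplus Fv\qquad(u,v\in K,\ t\ge0). \tag{3.7}$$

**Step 4: construction of the sphere.** Let $V$ be the closed linear span of $Q$ in $H$, and let $\Sigma\subseteq L$ be its unit sphere. Suppose that $v\in V$ and $\langle v,q\rangle\ge0$ for all $q\in Q$. Then $Fv=0$ by (3.3) and (3.4). Using (3.4) again gives $\langle v,q\rangle=0$ for all $q\in Q$, so $v=0$.

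Thus $Q$ lies in no closed hemisphere of $\Sigma$. By the separation theorem, the closed convex cone generated by $Q$ is $V$. Step 3 now gives $V\subseteq K$.

By (3.5), the restriction $I=F|_\Sigma$ takes values in $X$, extends $T$, and satisfies $\min\{d(Iu,Iv),\pi\}=d(u,v)$. So $I$ preserves all distances less than $\pi$, and $d(Iu,I(-u))\ge\pi$. If $\dim V\ge2$, the reverse inequality follows from the triangle inequality through $Ie$, where $e\in\Sigma$ is orthogonal to $u$. If $\dim V=1$, then $Q=\Sigma$, and it follows from the nonexpansiveness of $T$.

Hence $I$ is an isometric embedding. A pole of $I(\Sigma)$ would be a center of $T(Q)$, so there is none. This proves (B).

**Step 5: all extensions are restrictions of $I$.** Let $T_1:Q_1\to X$ be a nonexpansive extension of $T$, where $Q_1\subseteq L$. Then $T_1(Q_1)$ has no center either. Steps 1–4, applied to $T_1$, give a mapping $F_1$ and a closed subspace $V_1\supseteq V$ of $H$.

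If $V_1\ne V$, choose a unit vector $e\in V_1$ orthogonal to $V$. Then $F_1e$ is a center of $T(Q)$, which is impossible. Hence $V_1=V$ and $Q_1\subseteq\Sigma$.

By (3.7), the set $\{v\in V:F_1v=Fv\}$ is a closed convex cone. It contains $Q$, so it equals $V$. Therefore $T_1=I|_{Q_1}$.

**Step 6: (A) and (B) exclude each other.** Suppose that (B) holds and that $z$ is a center of $T(Q)$. Identify $\Sigma$ with the unit sphere of a Hilbert space $V$. The homogeneous extension $\widehat I:V\to\widehat X$ is an isometric embedding, so it preserves midpoints. By Lemma 3.1(1), the set
$$\{v\in V:\langle\widehat Iv,z\rangle\ge0\}$$
is a closed convex cone. It contains $Q$, which lies in no closed hemisphere, so it equals $V$. Then $z$ is a center of $I(\Sigma)$ and hence a pole, contrary to (B).

Finally, the pair $(\Sigma,I)$ in (B) is unique. By Step 5, any such pair is a restriction of the one constructed in Step 4, and a proper round subsphere of that sphere cannot contain $Q$. The last assertion of the theorem follows from Lemma 2.4 in case (A) and from Step 5 in case (B). □

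The conjecture follows, together with its converse.

**Theorem 3.5.** *Let $Q$ be a nonempty proper subset of a CBB(1) space $L$, let $X$ be a complete CAT(1) space, and let $T:Q\to X$ be nonexpansive. Then the following are equivalent.*

(i) *$T$ has no nonexpansive extension to a strictly larger subset of $L$.*

(ii) *$Q$ is a round sphere, $T$ is an isometric embedding, and $T(Q)$ has no pole in $X$.*

*If these conditions hold, then $Q$ has a pole in $L$.*

*Proof.* Assume (i). Since $Q\ne L$, Lemma 2.4 rules out case (A) of Theorem 3.4. So (B) holds, and $Q=\Sigma$ because $I$ extends $T$. This gives (ii).

Conversely, (ii) says that (B) holds with $\Sigma=Q$ and $I=T$, and (i) follows from Theorem 3.4. The last assertion is Lemma 3.3(4). □

**Corollary 3.6.** *In the setting of Theorem 3.4, each of the following conditions implies that $T(Q)$ has a center and that $T$ has a nonexpansive extension to $L$.*

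1. *$d(Tp,Tq)<d(p,q)$ for some $p,q\in Q$.*
2. *Some point of $Q$ is at distance less than $\pi$ from every point of $L$.*
3. *Every round sphere in $X$ has a pole.*

*Moreover,* (3) *characterizes the complete CAT(1) spaces $X$ for which extension is possible for all $L$, $Q$ and $T$.*

*Proof.* Each condition rules out (B). Suppose that $X$ contains a round sphere without a pole, and let $T$ be an isometry onto it from the unit sphere $Q$ of a Hilbert space $V$. By Theorem 3.5, $T$ does not extend to the unit sphere of $V\oplus\mathbb R$. □

For example, let $L$ be a complete connected Riemannian manifold of dimension at least two and sectional curvature at least $1$, other than the unit sphere. Toponogov's maximal diameter theorem gives (2). So every nonexpansive mapping from any subset of $L$ into any complete CAT(1) space extends to $L$.

Condition (3) holds if all distances in $X$ are less than $\pi$. It also holds if $X$ is geodesic and contains no isometrically embedded circle of length $2\pi$.

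**Remark 3.7.** The obstruction need not be visible on finite sets. Let $Q=X$ be the unit sphere of $\ell^2$, let $L$ be the unit sphere of $\ell^2\oplus\mathbb R$, and let $T$ be the identity. Every finite subset of $X$ has a pole, so every restriction of $T$ to a finite set extends to $L$. The mapping $T$ itself extends to no additional point.

**Remark 3.8.** The diameter convention in Definition 2.2 excludes only the line, the half-line, long intervals and long circles. It cannot be omitted from the conjecture. For instance, let $X$ consist of two points at distance $4$, and map the two components of $\mathbb R\setminus(0,4)$ to these two points. This mapping is nonexpansive and has no proper nonexpansive extension.

## 4. Some Applications

We first pass to general curvature bounds and Lipschitz constants. Consider the following assumptions:

($A_1$) $L$ is a CBB($\kappa_1$) space with $\kappa_1>0$, and $Q\subseteq L$ is nonempty;

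($A_2$) $X$ is a complete CAT($\kappa_2$) space with $\kappa_2\in\mathbb R$;

($A_3$) $T:Q\to X$ is $\lambda$-Lipschitz, where $\lambda>0$ and $\lambda^2\kappa_2<\kappa_1$.

No bound on the diameter of $X$ is imposed. The borderline case $\lambda^2\kappa_2=\kappa_1$ is Theorem 3.4 after rescaling.

**Corollary 4.1.** *Under ($A_1$)–($A_3$), the set $T(Q)$ lies in a closed ball of radius $\lambda D_{\kappa_1}/2$, and $T$ has a $\lambda$-Lipschitz extension to $L$.*

*Proof.* Multiply the metric of $L$ by $\sqrt{\kappa_1}$ and that of $X$ by $\sqrt{\kappa_1}/\lambda$. Then $L$ is CBB(1), $T$ is nonexpansive, and $X$ is CAT($\kappa$) with $\kappa=\lambda^2\kappa_2/\kappa_1<1$. In particular, $X$ is CAT(1), and any two of its points at distance $\pi$ have exactly one midpoint.

A round sphere with more than two points contains an antipodal pair with two midpoints, so $X$ contains no such sphere. A two-point round sphere has its midpoint as a pole. Corollary 3.6(3) applies, and we scale back. □

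This gives a way to verify the radius hypothesis of [5] from the mutual distances within an invariant set.

**Corollary 4.2.** *Let $X$ be a complete CAT(1) space. Let $A\subseteq X$ be the image of a nonempty subset of a CBB(1) space under a $\lambda$-Lipschitz mapping, where $0<\lambda<1$. Then every nonexpansive $S:X\to X$ with $S(A)\subseteq A$ has a fixed point. Moreover, the isometries of $X$ that map $A$ onto itself have a common fixed point.*

*Proof.* By Corollary 4.1, $A$ lies in a ball of radius $\lambda\pi/2<\pi/2$. For $a\in A$, the function $r(x)=\limsup_n d(x,S^na)$ therefore has a unique minimizer $c$ in $X$ [5, Proposition 4.1]. Since $r(Sc)\le r(c)$, we have $Sc=c$.

Likewise, $A$ has a unique circumcenter [4, II.2.7], and every isometry that maps $A$ onto itself fixes it. □

Every set of diameter less than $\pi/2$ is such an image of an orthonormal family in a Hilbert sphere, so this includes the setting of [8]. The diameter of $A$ may, however, be arbitrarily close to $\pi$. The antipodal mapping of a sphere shows that $\lambda=1$ cannot be allowed.

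Finally, we return to mappings given on part of a CAT(1) space, as in (1.2). Call a set *spherical* if it is isometric to the set of unit vectors of a closed convex cone in a Hilbert space, with the angular metric. Closed convex subsets of Hilbert spheres and apartments of spherical buildings are examples. The idea of projecting in the cone, used in the next proof, comes from Lytchak and Petrunin [11, Appendix B].

**Corollary 4.3.** *Let $X$ and $Y$ be complete CAT(1) spaces, let $Q$ be a nonempty subset of a spherical set $C\subseteq Y$, and let $T:Q\to X$ be nonexpansive. Suppose that $T$ strictly shortens some distance, or that every round sphere in $X$ has a pole. Then $T$ has a nonexpansive extension to $Y$.*

*Proof.* Identify $\widehat C$ with a closed convex cone in a Hilbert space $W$. Since $\widehat C$ is complete and geodesic, it is a closed convex subset of the CAT(0) space $\widehat Y$. Let $P$ be the metric projection onto it. For $y\in Y$ put
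$$\delta(y)=\rho(y,Py),\qquad\Phi(y)=(Py,\delta(y))\in W\oplus\mathbb R .$$
The function $t\mapsto\rho(y,t\,Py)^2$ is minimal at $t=1$. Hence $\langle y,Py\rangle=|Py|^2$, and so $|Py|^2+\delta(y)^2=1$. Thus $\Phi$ maps $Y$ into the unit sphere $L$ of $W\oplus\mathbb R$, and $\Phi(c)=(c,0)$ for $c\in C$.

The projection inequality and Reshetnyak's quadrilateral inequality in CAT(0) spaces (see [3, Chapters 1 and 2]) give, respectively, the two inequalities in
$$\begin{aligned}\delta(x)^2+\delta(y)^2+2\rho(Px,Py)^2&\le\rho(x,Py)^2+\rho(y,Px)^2\\&\le\rho(x,y)^2+\rho(Px,Py)^2+2\delta(x)\delta(y).\end{aligned}$$
It follows that $\|\Phi(x)-\Phi(y)\|\le\rho(x,y)$. So $\Phi:Y\to L$ is nonexpansive for the angular metric on $L$.

Regard $Q$ as a subset of $L$. By Corollary 3.6, $T$ has a nonexpansive extension $\widetilde T:L\to X$. Then $\widetilde T\circ\Phi$ is the required extension. □

## 5. Conclusion

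We have determined when a nonexpansive mapping from a subset of a CBB(1) space into a complete CAT(1) space can be extended. The condition that the image lie in a ball of radius $\pi/2$, which earlier theorems assume, holds automatically unless the mapping is the restriction of an isometric embedding of a round sphere whose image has no pole. This proves the conjecture of Alexander, Kapovitch and Petrunin in all dimensions, finite or infinite, under the usual diameter convention. Our results concern the existence of extensions and of fixed points. The convergence of schemes such as (1.2) in spaces that are not admissible is a separate question, which we have not addressed.
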